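\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the Borosh--Treybig bound for linear diophantine equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
{\small Veselov proved that an integer system $Ax=b$ with $m$ independent rows, if it is solvable in nonnegative integers, has such a solution with no component larger than the largest absolute value of an $m\times m$ minor of $(A\: b)$. We give a short proof. It eliminates one variable along an extreme ray and bounds all affine functions of the solution at the same time.}
\bigskip

\centerline{\bf Introduction}
\medskip

Fix $A\in\mathbf{Z}^{m\times n}$ of rank $m$ and $b\in\mathbf{Z}^m$. Put $M=\{x\in\mathbf{Z}^n\mid Ax=b,\ x\ge0\}$, and write $d$ for the largest absolute value of an $m\times m$ minor of $(A\: b)$. The following statement was conjectured by Borosh and Treybig [1].

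\begin{theorem}
If $M\ne\emptyset$, then some $x^0\in M$ satisfies $x^0_i\le d$ for $i=1,\dots,n$.
\end{theorem}

A bound with an extra factor $n+1$ for general linear systems appears in [2], and the analogue of Theorem 1 without the condition $x\ge0$ is proved in [3]. The theorem itself is due to Veselov [4--6]. His is the only earlier proof we know, and we refer to its English version [6].

That proof fixes a variable that defines a facet of the recession cone and then divides a common factor out of the minors. This uses a basis of the kernel lattice and a lemma on complementary minors. When the cone is not of full dimension, a second and longer argument is needed, with a block decomposition of $(A\: b)$ and a study of the signs of certain determinants. We project along an extreme ray instead, which works in the same way for every nonzero recession cone, and none of these steps is needed. The induction goes through because it asks for one solution at which \emph{every} affine function is small.

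We keep two ideas from [6]: the bounded case is settled by the vertices, and a remainder of at most $s-1$ is paid for by a division by $s$. The projection is the easy case of Fourier--Motzkin elimination. Maxima of determinants with one arbitrary row, like $D(f)$ below, are used for proximity bounds in [7], and the related convex hulls of normalized generators are studied in [8]. Kuhlmann and Xu [9] lift such convex hull statements from one equation to two, with a count of weights similar to ours.

\paragraph{Notation.} We identify an affine function $f(x)=f_0+f_1x_1+\dots+f_nx_n$ with the row $(f_0,f_1,\dots,f_n)$, so that any $n+1$ functions have a determinant. The \emph{linear part} of $f$ is $f-f_0$.

A \emph{system} $(E,L)$ in $n$ variables consists of a list $E$ of $m$ affine functions and a finite set $L$ of affine functions, all with integer coefficients, such that
\begin{itemize}
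\item $L$ contains the constant function $1$;
\item the linear parts of $E$ have rank $m$, and those of $E\cup L$ have rank $n$.
\end{itemize}
For a system $(E,L)$ and an affine function $f$, put
$$P=\{x\in\mathbf{R}^n\mid e(x)=0\ \ (e\in E),\quad \ell(x)\ge0\ \ (\ell\in L)\},$$
$$D(f)=\max\{\,|\det(E,S,f)| : S\subseteq L,\ |S|=n-m\,\}.$$

We use three textbook facts (see [10, Chapters 4 and 8]). In the first two $P$ is nonempty, and it is pointed by the rank condition.
\begin{itemize}
\item[(a)] If $P$ is bounded, it is the convex hull of its vertices. The functions of $E\cup L$ that vanish at a given vertex have linear parts of rank $n$.
\item[(b)] If $P$ is unbounded, its recession cone has an extreme ray. That is, there is an integer vector $r\ne0$ at which the linear parts of $E$ vanish and those of $L$ are nonnegative, and the linear parts of $E\cup L$ that vanish at $r$ have rank $n-1$.
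\item[(c)] An integer vector whose components have g.c.d.\ $1$ belongs to a basis of $\mathbf{Z}^n$.
\end{itemize}
\medskip

\centerline{\bf The proof of Theorem 1}
\medskip

\begin{lemma}
Let $(E,L)$ be a system. If $P$ contains an integer point, then it contains an integer point $x^0$ such that $|f(x^0)|\le D(f)$ for all affine functions $f$.
\end{lemma}

To obtain Theorem 1, let $E$ consist of the components of $Ax-b$, and let $L=\{1,x_1,\dots,x_n\}$. The rows of $E$ form the matrix $(-b\;A)$, and the members of $L$ are the unit rows. Hence each $\det(E,S,x_i)$ is either zero or, up to sign, an $m\times m$ minor of $(A\: b)$. Thus $x^0_i\le D(x_i)\le d$.

We prove the lemma by induction on $n$. For $n=0$ it reads $|f_0|\le|f_0|$, so let $n\ge1$.
\smallskip

1. Let $P$ be bounded. We show that any integer point $x^0\in P$ will do. Given $f$, by (a) there is a vertex $v$ with $|f(x^0)|\le|f(v)|$, and there is a set $S\subseteq L$ of $n-m$ functions vanishing at $v$ such that $\det(E,S,1)$ is a nonzero integer. The functions $E$, $S$, $f-f(v)$ have the common zero $v$, so their determinant is $0$. Therefore
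$$|f(v)|\le|f(v)\det(E,S,1)|=|\det(E,S,f)|\le D(f).$$

2. Let $P$ be unbounded, and take $r$ as in (b), with g.c.d.\ $1$. A unimodular change of variables preserves integer points and the absolute values of our determinants, so by (c) we may assume that $r=(0,\dots,0,1)$. Then $x_n$ does not occur in $E$, and $\ell_n\ge0$ for all $\ell\in L$. By the rank condition, at least one $\ell_n$ is positive.

Put $L'=\{\ell\in L\mid \ell_n=0\}$. By (b), $(E,L')$ is a system in the variables $x_1,\dots,x_{n-1}$. We write $P'$, $D'$, $\det'$ for the corresponding objects in these variables. Integer points of $P$ project to integer points of $P'$, so the induction hypothesis gives an integer point $x'\in P'$ with $|g(x')|\le D'(g)$ for all affine functions $g$ of $x_1,\dots,x_{n-1}$.

The point $(x',t)$ lies in $P$ for all large $t$ and outside $P$ for all sufficiently negative $t$. Take the least integer $t$ for which it lies in $P$, and put $x^0=(x',t)$. Some $h\in L\setminus L'$ is negative at $(x',t-1)$. With $s=h_n\ge1$ this gives
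\begin{equation}\label{eq1}
0\le h(x^0)\le s-1 .
\end{equation}

Now let $f$ be any affine function. The function $g=sf-f_nh$ does not involve $x_n$. For every $T\subseteq L'$ with $|T|=n-1-m$, a row operation and expansion along the last column give
$$\det(E,T,f,h)=\det(E,T,g/s,h)={\det}'(E,T,g).$$
Hence
\begin{equation}\label{eq2}
|g(x')|\le D'(g)\le D(f).
\end{equation}

Since $(E,L')$ is a system, we can choose $S\subseteq L'$, consisting of $1$ and $n-1-m$ other functions, so that $\det'(E,S)$ is a nonzero integer. Expansion along the last column gives $\det(E,S,f)=f_n\det'(E,S)$. Hence
\begin{equation}\label{eq3}
|f_n|\le D(f).
\end{equation}

By (\ref{eq1})--(\ref{eq3}),
$$s\,|f(x^0)|=|g(x')+f_nh(x^0)|\le D(f)+(s-1)D(f)=s\,D(f).$$
This proves the lemma and the theorem. \qed
\medskip

The same construction gives the refinement stated at the end of [6], that $x^0$ can be taken to be a vertex of $\operatorname{conv}(M)$. In case 1, choose a vertex of $\operatorname{conv}(P\cap\mathbf{Z}^n)$. In case 2, we may assume by induction that $x'$ is a vertex of $\operatorname{conv}(P'\cap\mathbf{Z}^{n-1})$. If $x^0$ is a convex combination of integer points of $P$ with positive weights, then all these points project to $x'$. Their last components are therefore at least $t$, so all of them equal $x^0$.

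\begin{center} {\bf References}
\end{center}

1. Borosh I., Treybig L.~B. Bounds on positive integral solutions of linear Diophantine equations. Proc. Amer. Math. Soc. 55 (1976), 299--304.

2. von zur Gathen J., Sieveking M. A bound on solutions of linear integer equalities and inequalities. Proc. Amer. Math. Soc. 72 (1978), 155--158.

3. Borosh I., Flahive M., Rubin D., Treybig B. A sharp bound for solutions of linear Diophantine equations. Proc. Amer. Math. Soc. 105 (1989), 844--846.

4. Veselov S.~I. The proof of a conjecture on linear diophantine equations (Russian). Manuscript 667-B93, deposited at VINITI, Moscow, 1993.

5. Veselov S.~I. A proof of a generalization of the Borosh--Treybig conjecture on Diophantine equations (Russian). Diskretn. Anal. Issled. Oper., Ser.~1, 8:1 (2001), 17--22.

6. Veselov S.~I. Bounds for solution of linear diophantine equations. arXiv:0806.4966, 2008.

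7. Celaya M., Kuhlmann S., Paat J., Weismantel R. Proximity and flatness bounds for linear integer optimization. arXiv:2211.14941, 2022.

8. Henk M., Kuhlmann S., Weismantel R. On lattice width of lattice-free polyhedra and height of Hilbert bases. arXiv:2110.02893, 2021.

9. Kuhlmann S., Xu L. Sharp proximity bounds for integer programs with few rows. arXiv:2611.14052, 2026.

10. Schrijver A. Theory of Linear and Integer Programming. Wiley, Chichester, 1986.

\end{document}
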